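# Cost-Free Communication in Federated Best Arm Identification: Optimal Total Cost and Optimal Number of Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of Reddy, Karthik and Tan, in which $M$ clients with $K$ Gaussian arms each must find their local best arms and the global best arm with error probability at most $\delta$. An arm pull costs one unit and an uplink usage costs $C$ units. Their algorithm FedElim comes within a constant factor of the optimal total cost when $C$ is not too large. Let $L=\ln(1/\delta)$, and let $T^*L$ be the asymptotic lower bound on the number of pulls when communication is free. We propose an algorithm, FedVerify, whose expected total cost as $\delta\to0$ is at most $(1+o(1))(T^*L+CKM)$, uniformly in $C$. If one scalar is used to describe several arms, the cost becomes $(1+o(1))(T^*L+CM)$, which we prove optimal for $C=O(L)$. Our bounds are non-asymptotic, and they also determine the communication needed when the global gap $\Delta$ is small. Over a wide range of $(\Delta,\delta)$, the least worst-case number of uplink usages of a sample-efficient algorithm is $(1+o(1))(M-1)\ln(1/\Delta^2)/\ln L$. The lower bound allows arbitrary messages, arbitrary transmission times, and signalling by silence.

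## 1 Introduction

We study the federated best arm identification problem of Reddy, Karthik and Tan (2023). Each of $M$ clients has its own $K$-armed bandit, and the mean of an arm may differ from client to client. The goal is to find the best arm of every client, together with the arm whose mean is largest on average over the clients. The second task requires the clients to report to a server. The total cost is the number of pulls plus $C$ times the number of scalars sent on the uplinks.

### 1.1 Motivation

The main result of Reddy et al. (their Theorem 4) bounds the total cost of FedElim by $3T$ with probability $1-\delta$. Here $T$ is their bound on the number of pulls of successive elimination with communication at every step. For a fixed instance and $\delta\to0$, this leaves three gaps.

- The bound $3T$ exceeds $38\,T^*L$.
- The number of uplink usages grows as $KM\log_2L$, and the theorem requires $C=O(L/\ln L)$.
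- No lower bound on communication is given.

We determine the optimal total cost and the number of messages needed to attain it.

### 1.2 Related Works

Réda, Vakili and Kaufmann (2022) treat a weighted collaborative model. They come within a factor $O(\ln(1/\Delta))$ of the optimal number of pulls using $O(\ln(1/\Delta))$ rounds of communication. Chen, Karthik, Tan and Chee (2022) let each client access a subset of the arms, and come within a factor $2(1+\lambda)$ of the optimal stopping time using $O_\lambda(\ln L)$ rounds. They also prove an $\Omega(\ln L)$ lower bound for prescribed communication instants with bounded ratios. Our schedule lies outside that class.

For a single bandit, Jin et al. (2024) attain the optimal asymptotic sample complexity with three batches in expectation, and use $O(\ln(1/\Delta))$ batches for finite $\delta$. Tao, Zhang and Zhou (2019) and Tuynman and Degenne (2025) prove lower bounds on rounds and batches by considering a geometric sequence of gaps, as we do. Karpov and Zhang (2022) study rounds for heterogeneous clients under a fixed budget. Bounds on rounds do not bound the number of uplink usages, because a client may sample adaptively, speak alone, and convey information by staying silent.

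Our algorithm builds on three known ideas. Exploring at low confidence and then verifying follows Karnin (2016). Rechecking eliminated arms to control the expected cost appears in Jin et al. (2024). Transmitting only surprising observations is the principle of censoring sensors (Rago, Willett and Bar-Shalom 1996). Our lower bound uses the rectangle property of communication protocols (Kushilevitz and Nisan 1997).

### 1.3 Contributions

- We bound the pulls and uplink usages of FedVerify for every instance and every $\delta$, with no condition on $C$ (Theorem 2). For small $\delta$, it matches the centralised lower bound with leading constant $1$ while each client reports each arm only once (Corollary 1).
- We prove two lower bounds on the number of uplink usages of any sample-efficient algorithm (Theorems 3 and 4).
- These results give the optimal total cost and the optimal number of uplink usages, both with exact leading constants (Corollary 2).

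## 2 Notations and Problem Setup

Throughout, $K,M\ge2$, $L=\ln(1/\delta)$ and $\ln^+x=\max\{0,\ln x\}$. Unless the instance is held fixed, $O(\cdot)$ hides only absolute constants.

### 2.1 Local and Global Best Arms

Arm $k$ of client $m$ yields independent $\mathcal N(\mu_{k,m},1)$ rewards, and $\mu_k=\frac1M\sum_m\mu_{k,m}$. The local best arms $k_m^*=\arg\max_k\mu_{k,m}$ and the global best arm $k^*=\arg\max_k\mu_k$ are assumed unique. The gaps of suboptimal arms are $\Delta_{k,m}=\mu_{k_m^*,m}-\mu_{k,m}$ and $\Delta_k=\mu_{k^*}-\mu_k$. The gap of a best arm is the smallest gap among its competitors. Let $\Delta_{\min}$ be the smallest of all local and global gaps, and put
$$h_k=\frac1{M\Delta_k^2},\qquad H=\sum_{k,m}\max\{\Delta_{k,m}^{-2},h_k\},\qquad \bar H=H+KM .$$

### 2.2 Communication Model

In each time step, the server first sends arbitrary messages to the clients at no cost. Each client then pulls a possibly empty set of its arms, and either sends some real scalars or stays silent. Each scalar is one uplink usage. Every party acts on its own history and may randomise. The server declares the global best arm. As in Reddy et al., elapsed time is not charged.

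### 2.3 Objective

An algorithm is $\delta$-PAC if, on every instance $\boldsymbol\mu\in\mathbb R^{K\times M}$, it outputs $\mathbf S(\boldsymbol\mu)=(k_1^*,\dots,k_M^*,k^*)$ with probability at least $1-\delta$. If it makes $N$ pulls and $U$ uplink usages, its total cost is $C^{\rm total}=N+CU$.

For an answer $\mathbf S=(k_1,\dots,k_M,k_0)$, let $\mathcal A(\mathbf S)$ be the set of *comparisons*
$$f(\boldsymbol\mu)=\mu_{k_m,m}-\mu_{k,m}\ \ (k\ne k_m),\qquad f(\boldsymbol\mu)=\mu_{k_0}-\mu_k\ \ (k\neq k_0).$$
The answer is correct exactly when all its comparisons are positive. Writing $f(\boldsymbol\mu)=\sum_{k,m}f_{k,m}\mu_{k,m}$, define
$$T^*=\min_{w>0}\Big\{\sum_{k,m}w_{k,m}:\ \sum_{k,m}\frac{f_{k,m}^2}{w_{k,m}}\le\frac{f(\boldsymbol\mu)^2}2\ \text{ for all }f\in\mathcal A(\mathbf S(\boldsymbol\mu))\Big\}.\tag{1}$$
Our benchmark is the following standard bound (cf. Garivier and Kaufmann 2016; Réda et al. 2022).

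**Proposition 1.** *Every $\delta$-PAC algorithm satisfies $\mathbb E[N]\ge T^*\ln\frac1{2.4\delta}$. Moreover, $H\le T^*\le4H$.*

## 3 The Federated Verification Algorithm (FedVerify)

### 3.1 Algorithm-Specific Notations

The parameters are an accuracy $\varepsilon\in(0,\frac1{10}]$, a probability $\eta\in(0,\frac12]$ and an integer $\rho\ge2$. The algorithm does not use $C$. Set
$$\ell=4\ln\frac{(L+4)KM\rho}{\eta}\ge16,\qquad \ell_R=\ell+2\ln R,\qquad n_r=\lceil3\ell/\varepsilon^2\rceil\rho^r .$$
An arm is at *level* $r$ if its estimate is the mean of its first $n_r$ samples. For samples of variance $v$ and $r\le R$, let
$$\alpha(r,R)=\sqrt{2v\,\big(\ell_R+4(R-r)\ln\rho\big)/n_r}.$$

### 3.2 Algorithm Description

*The subroutine Gaps.* This subroutine estimates the best arm and the gaps of one $K$-armed bandit. Initially all arms are active. Round $R=1,2,\dots$ has four steps.

1. Move every active arm to level $R$. Move a frozen arm $k$ from its level $r$ to $r+1$ if $\alpha(r,R)>\varepsilon\hat\Delta_k$. Let $\hat\nu_k$ be the current estimates, and let $\hat\nu_{\max}$ be the largest estimate of an active arm.
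2. Abort if some frozen arm has $\hat\nu_k\ge\hat\nu_{\max}-\hat\Delta_k/2$.
3. Freeze every active arm with $\hat\nu_{\max}-\hat\nu_k\ge\alpha(R,R)/\varepsilon$, and permanently set $\hat\Delta_k=\hat\nu_{\max}-\hat\nu_k$.
4. If only one arm is active, return it with the estimated gaps. Its own estimated gap is the minimum of the others.

FedVerify makes attempts $j=1,2,\dots$, each with fresh rewards, until an answer is accepted. An attempt has two stages.

*Exploration.* We run $M+1$ copies of Gaps on shared rewards. The server runs the global copy, whose samples are averages over the clients, so that $v=1/M$. Whenever it moves an arm to a new level, every client sends the corresponding empirical mean. Denote the reports of round 1 by $y_{k,m}$.

Each client runs a local copy with $v=1$. The server can reproduce round 1 of this copy from $y$. If the copy needs more rounds, the client finishes it alone and sends the outcome in at most $K$ scalars.

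The attempt fails if any copy aborts. Otherwise the server holds a candidate $\hat{\mathbf S}$ and estimated gaps $\hat\Delta_{k,m}$ and $\hat\Delta_k$. Write $\hat\Delta_f$ for the estimated gap belonging to $f\in\mathcal A(\hat{\mathbf S})$.

*Verification.* The server solves (1) with $\hat{\mathbf S}$ and $\hat\Delta_f$ in place of $\mathbf S(\boldsymbol\mu)$ and $f(\boldsymbol\mu)$, obtaining $\hat w$. Let
$$\lambda_j=\frac{L+(j-1)\ln2}{(1-7\varepsilon)^2}+\frac{\ell}{\varepsilon^2}.$$
Client $m$ computes the mean $Y_{k,m}$ of $\max\{n_1,\lceil\lambda_j\hat w_{k,m}\rceil\}$ fresh rewards of arm $k$. It sends this mean *if and only if*
$$|Y_{k,m}-y_{k,m}|>\varepsilon\min\{\hat\Delta_{k,m},\hat\Delta_k\}.$$
The server knows when these pulls end. It sets $\tilde Y_{k,m}=Y_{k,m}$ if that value was sent, and $\tilde Y_{k,m}=y_{k,m}$ otherwise. It accepts $\hat{\mathbf S}$ if $f(\tilde Y)\ge(1-5\varepsilon)\hat\Delta_f$ for all $f\in\mathcal A(\hat{\mathbf S})$.

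**Remark 1 (Packed variant).** As in FedElim, each scalar above concerns one arm. The cost model also lets a client encode a finite list of reals in one scalar, and our lower bounds allow this. The *packed variant* encodes every transmission in this way. In addition, from round 2 onwards the server forwards the other clients' reports to client $M$. That client runs the global copy and speaks only in rounds in which an arm is frozen or the copy aborts. The pulls and the output are unchanged.

## 4 Performance Analysis of FedVerify

All proofs are in the supplementary material.

**Theorem 1.** *FedVerify terminates almost surely and is $\delta$-PAC.*

### 4.1 Performance of FedVerify with Uplink Cost

Let
$$\Lambda=\ell+2\ln(1+2\ln\bar H),\qquad r_k=1+\frac{\ln^+\!\big(h_k(1+\ln^+h_{k^*})\big)}{\ln\rho}.$$

**Theorem 2.** *For every instance and every $\delta\in(0,1)$, the following hold together with probability at least $1-\eta$:*
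$$N\le\Big(\frac{1+2\varepsilon}{1-7\varepsilon}\Big)^2T^*L+O\Big(\frac{\rho\Lambda\bar H}{\varepsilon^2}\Big),\tag{2}$$
$$U\le M\sum_{k=1}^K(r_k+2),\qquad\text{and }\ U=KM\ \text{ if }\rho\ge4/\Delta_{\min}^2 .\tag{3}$$
*For the packed variant, (3) is replaced by*
$$U\le(M-1)r_{k^*}+2M+K,\qquad\text{and }\ U=M\ \text{ if }\rho\ge4/\Delta_{\min}^2 .\tag{4}$$
*The bound (2) also holds for $\mathbb E[N]$. The values in (3) and (4), multiplied by $1+O(\eta)$, bound $\mathbb E[U]$.*

Substituting parameters that depend only on $\delta$ gives the following.

**Corollary 1.** *Let $L\ge1$, $\varepsilon=\min\{\frac1{10},L^{-1/6}\}$, $\rho=2+\lfloor\sqrt L\rfloor$ and $\eta=1/(L+2)$. Then*
$$\mathbb E[N]\le T^*L+O\big(\bar HL^{5/6}(\ln(KML)+\ln\ln\bar H)\big).$$
*For a fixed instance and $\delta\to0$, uniformly in $C\ge0$,*
$$\mathbb E[C^{\rm total}]\le(1+o(1))(T^*L+CKM).$$
*For the packed variant, $CM$ replaces $CKM$.*

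**Remark 2 (Comparison with FedElim).** For a fixed instance, the bound of Reddy et al. is $3T=(153+o(1))HL$, and their condition on $C$ implies $C=o(L)$. Under that condition, our expected total cost is $(1+o(1))T^*L\le(4+o(1))HL$. By Proposition 1, no algorithm does better even with free communication.

Their bound holds with probability $1-\delta$, whereas our constant $1$ holds in expectation and with probability $1-\eta$. For their criterion, take $\eta=\delta\le\frac12$, $\rho=2$ and $\varepsilon=\frac1{10}$. Then $N=O(\bar H(L+\ln(KM)+\ln\ln\bar H))$, and the bound (3) does not depend on $\delta$. With this choice we turn their logarithm of the inverse gaps into an iterated logarithm and remove $\delta$ from the communication cost, but our numerical constants are larger.

### 4.2 Lower Bounds on Communication

For $\Delta\in(0,1]$, let $\mathcal P_\Delta$ be the set of instances with all local gaps at least $1$ and $\Delta_{k^*}\ge\Delta$. Call an algorithm *$\Gamma$-efficient on $\mathcal P_\Delta$* if
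$$\mathbb E_{\boldsymbol\mu}[N]\le\Gamma\,(M+\Delta_{k^*}^{-2})\quad\text{for all }\boldsymbol\mu\in\mathcal P_\Delta .$$
On this set $H\le K(M+\Delta_{k^*}^{-2})$. Hence an algorithm with $\mathbb E[N]\le\gamma\bar HL$ is $2\gamma KL$-efficient.

**Theorem 3.** *For each $\zeta\in(0,1)$ there is $c_\zeta>1$ such that the following holds for all $K,M,\delta,\Delta$ and $\Gamma\ge1$. If a $\delta$-PAC algorithm is $\Gamma$-efficient on $\mathcal P_\Delta$, then for some $\boldsymbol\mu\in\mathcal P_\Delta$ with $\Delta_{k^*}=\Delta$,*
$$\mathbb E_{\boldsymbol\mu}[U]\ge(1-2\delta-\zeta)(M-1)\left\lfloor\frac{\ln^+(1/(M\Delta^2))}{\ln(c_\zeta\Gamma)}\right\rfloor .$$

The proof shows that about $M-1$ clients must speak each time the pull counts grow by a factor $c_\zeta\Gamma$. The bound is empty when $\Gamma$ is large compared with $1/\Delta^2$. The next theorem covers that regime.

**Theorem 4.** *Fix $K$, $M$, $\gamma\ge1$ and $\zeta\in(0,1)$. There are $\Delta,\delta_0>0$ such that, for $\delta\le\delta_0$, every $\delta$-PAC algorithm that is $\gamma L$-efficient on $\mathcal P_\Delta$ has $\mathbb E_{\boldsymbol\mu}[U]\ge(1-\zeta)M$ for some $\boldsymbol\mu\in\mathcal P_\Delta$.*

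**Corollary 2.** *Fix $K$ and $M$.*

*(a) Fix $c>0$ and $\zeta\in(0,1)$. For small $\delta$ and any $C\le cL$, no $\delta$-PAC algorithm has $\mathbb E[C^{\rm total}]\le(1-\zeta)(T^*L+CM)$ on all instances.*

*(b) Fix $\gamma>4$, and let $\delta,\Delta\to0$ with $\ln\ln(1/\Delta)\le L^{o(1)}$ and $L\le\Delta^{-o(1)}$. Among $\delta$-PAC algorithms with $\mathbb E[N]\le\gamma\bar HL$ on $\mathcal P_\Delta$, the infimum of $\sup_{\mathcal P_\Delta}\mathbb E[U]$ is*
$$(1+o(1))\,(M-1)\,\frac{\ln(1/\Delta^2)}{\ln\ln(1/\delta)} .$$
*The packed variant attains this value with $\mathbb E[N]\le T^*L+o(\bar HL)$.*

In this range, a smaller error probability *reduces* the communication that is needed. The larger budget of pulls lets the clients wait longer between reports.

## 5 Summary and Future Work

We have shown that the centralised sample complexity is attainable with one report per client when $\delta$ is small, and we have determined how the number of reports must grow as the global gap shrinks. Our communication lower bounds are worst-case over $\mathcal P_\Delta$ and are matched by the packed variant. Without packing, our upper bounds are larger by a factor of order at most $K$. Whether that factor is necessary for quantised messages remains open.

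# Supplementary Material

## A Proof of Proposition 1

Assume that $\mathbb E[N]<\infty$ and $2.4\delta<1$, and let $N_{k,m}$ count the pulls of arm $k$ by client $m$. The transportation lemma (Kaufmann, Cappé and Garivier 2016, Lemma 1) gives
$$\tfrac12\sum_{k,m}\mathbb E[N_{k,m}](\mu_{k,m}-\mu'_{k,m})^2\ge\ln\tfrac1{2.4\delta}\quad\text{whenever }\mathbf S(\boldsymbol\mu')\ne\mathbf S(\boldsymbol\mu).$$
For $f\in\mathcal A(\mathbf S(\boldsymbol\mu))$, the infimum of the left side over $\{f(\boldsymbol\mu')<0\}$ is $f(\boldsymbol\mu)^2/(2\sum f_{k,m}^2/\mathbb E[N_{k,m}])$. So the weights $\mathbb E[N_{k,m}]/\ln\frac1{2.4\delta}$ are feasible in (1), which proves the first claim.

The weights $4\max\{\Delta_{k,m}^{-2},h_k\}$ are feasible, so $T^*\le4H$. Any feasible $w$ has $w_{k,m}\ge2\Delta_{k,m}^{-2}$ and, by Cauchy–Schwarz, $\sum_mw_{k,m}\ge2\Delta_k^{-2}$. Averaging the two resulting lower bounds gives $T^*\ge H$. ∎

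## B Proof of Theorem 1

Fix an attempt. In a copy of Gaps, let $\nu_k$ be the true means and $\hat\nu_k(r)$ the estimates at level $r$. Define
$$\Xi=\sup\Big(\frac{n_r(\hat\nu_k(r)-\nu_k)^2}{2v}-\ell_r\Big)^+,$$
where the supremum is over all copies, arms and levels $r\ge1$. The Gaussian tail bound and a union bound give, for $x\ge0$,
$$\mathbb P(\Xi>x)\le2K(M+1)\tfrac{\pi^2}6e^{-\ell-x}\le5KMe^{-\ell-x}.\tag{5}$$

The next two lemmas concern a single copy. In them, $\Delta_k$ denotes the gaps of that copy, $\Delta_*=\min_k\Delta_k$, $h_k=v/\Delta_k^2$ and $h_*=v/\Delta_*^2\le\bar H$. Put $\kappa=\Lambda/\ell$ and
$$R^*=\min\{R\ge1:\rho^R\ge h_*\ell_R/\ell\}.$$
Since $\ell\ge16$, we have $\ell_{R+1}\le\rho^{1/4}\ell_R$. The minimality of $R^*$ therefore gives, in turn,
$$(R^*-1)\ln\rho\le\tfrac43\ln^+h_*,\qquad \ell_{R^*}\le\Lambda,\qquad \rho^{R^*}\le\rho\max\{1,\kappa h_*\}.\tag{6}$$
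Also $\alpha(r+1,R+1)\le\alpha(r,R)$. By induction, after step 1 of round $R$, every frozen arm $k$ at level $r$ satisfies
$$\alpha(R,R)\le\alpha(r,R)\le\varepsilon\hat\Delta_k.\tag{7}$$

**Lemma 1.** *Suppose that $\Xi=0$. The copy returns the best arm by round $R^*$, and $|\hat\Delta_k-\Delta_k|\le2\varepsilon\hat\Delta_k$ for all $k$. The final level of arm $k$ is at most $1+\ln^+(h_k(1+\ln^+h_*))/\ln\rho$, and $R^*$ obeys the same bound with $h_k=h_*$. The copy uses at most $n_1(K+2\kappa\sum_kh_k)$ samples.*

*Proof.* Every estimate at level $r$ has error at most $\alpha(r,r)$. Hence the best arm is never frozen, and $\hat\nu_{\max}$ is within $\alpha(R,R)$ of the best mean. An arm frozen in round $R$ thus has $|\hat\Delta_k-\Delta_k|\le2\alpha(R,R)\le2\varepsilon\hat\Delta_k$. Taking minima gives the same relative bound for the best arm. By (7), a frozen arm always has
$$\hat\nu_{\max}-\hat\nu_k\ge\Delta_k-2\varepsilon\hat\Delta_k\ge(1-4\varepsilon)\hat\Delta_k,$$
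so the copy does not abort.

If round $R+1$ takes place, every arm active in it has $\Delta_k<(2+1/\varepsilon)\alpha(R,R)\le1.2\,\alpha(R,R)/\varepsilon$. This implies $\rho^R<h_*\ell_R/\ell$, so the copy ends by round $R^*$.

Suppose that arm $k$ moves from level $r\ge1$ to $r+1$ in round $R$. Then $\Delta_k<1.2\,\alpha(r,R)/\varepsilon$. For an active arm this follows from the previous paragraph. For a frozen arm it follows from $\alpha(r,R)>\varepsilon\hat\Delta_k\ge\varepsilon\Delta_k/1.2$. Therefore
$$\rho^r<h_k\big(\ell_R+4(R-r)\ln\rho\big)/\ell.\tag{8}$$
For $1\le r\le R\le R^*$, (6) gives
$$\ell_R+4(R-r)\ln\rho\le\ell+7(R^*-1)\ln\rho\le\ell(1+\ln^+h_*).$$
With (8) this bounds the final levels. It also bounds $R^*$, because $\rho^{R^*-1}<h_*\ell_{R^*}/\ell$ when $R^*\ge2$.

Finally, if such a move occurs, then $R^*\ge2$ and $\rho^R\le\rho\kappa h_*$. So either $\rho^r\le\kappa h_k$ or $\rho^{R-r}\le\rho h_*/h_k$. In both cases, using (8),
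$$\rho^r\le h_k\Big(\kappa+\frac4\ell\ln\frac{\rho h_*}{h_k}\Big).$$
A distribution on $K$ points has entropy at most $\ln K$, so $\sum_kh_k\ln(\rho h_*/h_k)\le\ln(\rho K)\sum_kh_k\le\frac\ell4\sum_kh_k$. Since $n_{r+1}=n_1\rho^r$, summing over the arms proves the last claim. ∎

**Lemma 2.** *For any value of $\Xi$, the last round $R_{\rm end}$ of the copy satisfies $\rho^{R_{\rm end}}\le\rho^{R^*+1}e^{\Xi/2}$.*

*Proof.* Suppose that round $R+1$ takes place, with $R\ge R^*$. Define $d$ by $d^2=2v(\ell_R+\Xi)e^{\Xi/4}/n_R$, so that $d\ge\alpha(R,R)$. In round $R$, an arm at level $r$ has error at most $\alpha(r,R)$ if $4(R-r)\ln\rho\ge\Xi$, and at most $d$ otherwise. In particular, active arms have error at most $d$. There are three cases for the best arm $k$.

- *It remains active.* Another arm also remains active, so $\Delta_*\le\alpha(R,R)/\varepsilon+2d$.
- *It is frozen in round $R$.* Another active arm has a larger estimate, so $\Delta_*\le2d$.
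- *It was frozen earlier.* By (7) and the absence of an abort, $\nu_k\le\hat\nu_k+\max\{\varepsilon\hat\Delta_k,d\}\le\hat\nu_{\max}+d$. Again $\Delta_*\le2d$.

Thus $\Delta_*\le1.2\,d/\varepsilon$. Since $1+\Xi/\ell_R\le e^{\Xi/16}$, this gives $\rho^R/\ell_R\le e^{\Xi/3}h_*/\ell$. On the other hand, $\rho^R/\ell_R\ge\rho^{3(R-R^*)/4}h_*/\ell$. Hence $\rho^{R-R^*}\le e^{\Xi/2}$. ∎

*Proof of Theorem 1.* Condition on the exploration stage of attempt $j$. For each $f\in\mathcal A(\hat{\mathbf S})$, the variable $f(Y)$ is Gaussian with mean $f(\boldsymbol\mu)$ and variance at most $\hat\Delta_f^2/(2\lambda_j)$. Since $\sum|f_{k,m}|=2$, the transmission rule ensures that
$$|f(\tilde Y)-f(Y)|\le2\varepsilon\hat\Delta_f.\tag{9}$$
If $\hat{\mathbf S}$ is wrong, fix one comparison with $f(\boldsymbol\mu)<0$. Acceptance requires $f(Y)\ge(1-7\varepsilon)\hat\Delta_f$, which has probability at most $\frac12e^{-(1-7\varepsilon)^2\lambda_j}\le2^{-j}\delta$. Summing over $j$, a wrong answer is accepted with probability at most $\delta$.

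Let $\mathcal E$ be the event that $\Xi=0$, that $f(Y)\ge f(\boldsymbol\mu)-\varepsilon\hat\Delta_f$ for all $f$, and that $|Y_{k,m}-\mu_{k,m}|\le\sqrt{2\ell/n_1}$ for all $k,m$. By (5) and $\lambda_j\ge\ell/\varepsilon^2$,
$$\mathbb P(\mathcal E^c)\le p:=8KMe^{-\ell}\le\frac{\eta}{(L+4)KM\rho^2}.\tag{10}$$
On $\mathcal E$, Lemma 1 and (9) show that $\hat{\mathbf S}$ is correct and that $f(\tilde Y)\ge(1-5\varepsilon)\hat\Delta_f$ for all $f$. So each attempt ends in acceptance with probability at least $1-p$. Each attempt is almost surely finite by Lemma 2, so the algorithm terminates. ∎

## C Proof of Theorem 2

*Bounds with probability $1-\eta$.* Suppose that $\mathcal E$ holds in the first attempt. One sample of the global copy costs $M$ pulls. By Lemma 1, exploration takes at most
$$n_1\Big(2KM+2\kappa\sum_{k,m}\Delta_{k,m}^{-2}+2\kappa\sum_k\Delta_k^{-2}\Big)\le4\kappa n_1\bar H=O(\rho\Lambda\bar H/\varepsilon^2)$$
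pulls. Since $f(\boldsymbol\mu)\le(1+2\varepsilon)\hat\Delta_f$, we have $\sum\hat w_{k,m}\le(1+2\varepsilon)^2T^*$. Verification therefore takes at most $\lambda_1(1+2\varepsilon)^2T^*+KMn_1$ pulls. With $T^*\le4H$, this proves (2).

The global copy uses at most $M\sum_kr_k$ scalars. The local outcomes and the verification use at most $KM$ each. In the packed variant, the global copy uses at most $r_{k^*}$ scalars from each of the first $M-1$ clients and at most $K$ from client $M$. The remaining steps use at most two per client. This proves the inequalities in (3) and (4).

If $\rho\ge4/\Delta_{\min}^2$, then $R^*=1$ in every copy. Moreover,
$$|Y_{k,m}-y_{k,m}|\le2\sqrt{2\ell/n_1}\le\sqrt{2/3}\,\varepsilon\Delta_{\min}\le\varepsilon\Delta_{\min}/1.2\le\varepsilon\min\{\hat\Delta_{k,m},\hat\Delta_k\}.$$
So nothing is sent after the reports $y$, which proves the equalities.

*Bounds in expectation.* In any attempt, Lemma 2 and (6) give $\rho^{R_{\rm end}}\le\rho^2\kappa\bar He^{\Xi/2}$ for every copy. Step 3 of Gaps gives $v/\hat\Delta_k^2\le\varepsilon^2n_{R_{\rm end}}/(2\ell)\le2\rho^{R_{\rm end}}$. The feasible weights used in Section A then show that $\sum\hat w_{k,m}\le8KM\rho^2\kappa\bar He^{\Xi/2}$. Consequently, attempt $j$ makes
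$$O\big(j(L+4)KM\rho^2\Lambda\bar H\varepsilon^{-2}e^{\Xi/2}\big)$$
pulls. It makes at most $KM(r_{k^*}+3+\Xi)=O(KMr_{k^*}e^{\Xi/2})$ uplink usages.

By (5), $\mathbb E[e^{\Xi/2}-1]\le p$. Hence $\mathbb E[e^{\Xi/2}\mathbf 1_{\mathcal E^c}]\le2p$ and $\mathbb E[e^{\Xi/2}]\le2$. Attempt $j\ge2$ is reached with probability at most $p^{j-1}$, independently of its own rewards. By (10), the failure of $\mathcal E$ in the first attempt therefore contributes $O(\eta\Lambda\bar H/\varepsilon^2)$ to $\mathbb E[N]$ and $O(\eta r_{k^*})$ to $\mathbb E[U]$. Since $r_{k^*}\le3$ when $\rho\ge4/\Delta_{\min}^2$, all the claims follow. ∎

## D Proof of Theorem 3

We use the following consequence of theorems of Rogozin (1987) and Ball (1986); see Rudelson and Vershynin (2015).

**Lemma 3.** *If $s$ independent real random variables have densities bounded by $A$, their sum has a density bounded by $A\sqrt{2/s}$.*

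*The instances.* For $x\in\mathbb R^M$, set $\mu_{1,m}=x_m$ and $\mu_{k,m}=2-k$ for $k\ge2$. Let $\bar x$ be the average of $x$, and let $\mathcal X=\{x:\min_m|x_m|\ge1\}$. Arm 1 is the global best arm exactly when $\bar x>0$. If $x\in\mathcal X$ and $|\bar x|\ge\Delta$, the instance lies in $\mathcal P_\Delta$ and
$$\mathbb E_x[N]\le\Gamma(2M+\bar x^{-2}).\tag{11}$$

Put
$$\theta=(\zeta/11)^2,\qquad D=\lceil1024\,\theta^{-18}\Gamma\rceil,\qquad J=\Big\lfloor\frac{\ln^+(1/(M\Delta^2))}{\ln D}\Big\rfloor,\qquad s=\lceil\theta M\rceil,$$
and assume that $J\ge1$. Let $b\in\mathbb R^M$ have average zero. Under $Q$, the $x_m$ are independent $\mathcal N(b_m+\Delta,1)$ variables and the algorithm is run on $x$. Let $P_z$ be $Q$ conditioned on $\bar x=z$, so that $x\sim\mathcal N(b+z\mathbf 1,\,I-\mathbf 1\mathbf 1^\top/M)$. Write $P=P_\Delta$. Choose $\min_m|b_m|$ so large that $\mathcal X^c$ has probability at most $\theta\Delta$ under both $Q$ and $P$.

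*One scale.* Fix $j\in\{0,\dots,J-1\}$, and put $a=D^j$ and $B=\theta MaD$. Then $\Gamma M\le B\le\theta/\Delta^2$. A client is *late* once it has pulled arm 1 more than $a$ times. For the analysis only, let each pull of arm 1 raise an *alarm* independently with probability $1/B$. The algorithm does not see the alarms. The expected number of pulls of arm 1 up to the first alarm is at most $B$.

Divide each time step into $M$ *turns*, one per client, and number the turns $t=1,2,\dots$. Let $\sigma\le\infty$ be the turn of the first alarm. Let $\mathcal F_0$ be generated by the algorithm's random seeds, all rewards of the arms $k\ge2$, and the first $a$ rewards of arm 1 at each client. At turn $t$ we record the alarm if there is one, and otherwise the client's transmission or silence. This defines $\mathcal F_t$. Nothing is recorded or updated after $\sigma$.

Let $\mathcal S_t$ be the set of clients that, up to turn $t$, have neither raised an alarm nor transmitted while late. Set $Z_m(0)=1$. At a turn $t$ of a client $m\in\mathcal S_{t-1}$, set
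$$Z_m(t)=Z_m(t-1)\,\frac{\mathbf 1\{m\in\mathcal S_t\}}{Q(m\in\mathcal S_t\mid\mathcal F_{t-1})},$$
with $0/0=0$. At all other turns $Z_m$ is unchanged. Each $Z_m$ is a nonnegative $Q$-supermartingale. So is $Z_mZ_{m'}$ for $m\ne m'$, because only one factor changes at a turn. Let $Z_{(i)}(t)$ be the $i$-th smallest of the values $Z_m(t)$ with $m\in\mathcal S_t$.

The next lemma limits what silence can reveal about $\bar x$.

**Lemma 4.** *Let $\tau$ be a stopping time, and let $F\in\mathcal F_\tau$ be contained in $\{\tau<\infty,\ |\mathcal S_\tau|\ge s\}$. Then*
$$P(F)\le2\sqrt{a/\theta}\ \mathbb E_Q[Z_{(s)}(\tau)\mathbf 1_F].$$

*Proof.* Let $\omega_m$ consist of $x_m$, the rewards of arm 1 at client $m$ after the $a$-th, and that client's alarm variables. Under $Q$, the $\omega_m$ are independent given $\mathcal F_0$, and $x_m$ is conditionally Gaussian with variance $1/(1+a)$. The item recorded at a turn of client $m$ is a function of $\omega_m$ and the earlier record. By induction, the $\omega_m$ remain independent given $\mathcal F_t$, and a turn of client $m$ changes only the conditional law of $\omega_m$.

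Until a client becomes late, its choices of arms and its transmissions are determined by the earlier record. So is the turn at which it becomes late. Thus, when client $m$ stays in $\mathcal S_t$, its turn reveals only that it stayed. It follows that, for $m\in\mathcal S_t$, the density of $x_m$ given $\mathcal F_t$ is at most $Z_m(t)\sqrt{(1+a)/(2\pi)}$.

Apply Lemma 3 to the $s$ clients of $\mathcal S_t$ with the smallest $Z_m(t)$. Adding the other independent coordinates cannot increase the maximum of the density. So, when $|\mathcal S_t|\ge s$, the density of $\bar x$ given $\mathcal F_t$ is at most
$$W_t=M\,Z_{(s)}(t)\sqrt{(1+a)/(\pi s)}.$$
For $F_t=F\cap\{\tau=t\}$ and any interval $I$, this gives $Q(F_t,\ \bar x\in I)\le|I|\,\mathbb E_Q[W_t\mathbf 1_{F_t}]$.

The event $F_t$ involves finitely many rewards of arm 1, so $z\mapsto P_z(F_t)$ is continuous. Divide by $Q(\bar x\in I)$ and shrink $I$ to $\{\Delta\}$, where the density of $\bar x$ is $\sqrt{M/(2\pi)}$. We obtain
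$$P(F_t)\le\sqrt{2(1+a)M/s}\ \mathbb E_Q[Z_{(s)}(t)\mathbf 1_{F_t}].$$
Now sum over $t$, and use $1+a\le2a$ and $M/s\le1/\theta$. ∎

**Lemma 5.** *The event $G=\{\sigma<\infty,\ |\mathcal S_{\sigma-1}|\ge2s\}$ has $P(G)\le3\theta$.*

*Proof.* Let $\tau$ be the first $t$ at which $|\mathcal S_t|\ge2s$ and $Z_{(s+1)}(t)>4\theta^{-7}$. We bound $P(\tau<\infty)$ and $P(G,\ \tau\ge\sigma)$ separately.

At $\tau$, at least $s$ clients have $Z_m>4\theta^{-7}$. Optional stopping for $\sum_mZ_m$ gives $Q(\tau<\infty\mid\mathcal F_0)\le\theta^6/4$. Also, at least $s+1$ clients have $Z_m(\tau)\ge Z_{(s)}(\tau)$. Optional stopping for $\sum_{m\ne m'}Z_mZ_{m'}$ gives
$$\mathbb E_Q[Z_{(s)}(\tau)^2\mathbf 1_{\tau<\infty}\mid\mathcal F_0]\le\frac{M^2}{s(s+1)}\le\theta^{-2}.$$
By Cauchy–Schwarz, $\mathbb E_Q[Z_{(s)}(\tau)\mathbf 1_{\tau<\infty}\mid\mathcal F_0]\le\theta^2/2$.

Let $\bar X$ be the average of the $Ma$ rewards of arm 1 contained in $\mathcal F_0$, and let $E_0=\{|\bar X-\Delta|\le(\theta Ma)^{-1/2}\}$. Under $P$ we have $\bar X\sim\mathcal N(\Delta,1/(Ma))$, so $P(E_0^c)\le\theta$. Under $Q$, $\bar X$ is Gaussian with variance at least $1/M$, so $Q(E_0)\le(\theta a)^{-1/2}$. Lemma 4, applied to $E_0\cap\{\tau<\infty\}$, yields
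$$P(\tau<\infty)\le\theta+2\sqrt{a/\theta}\cdot(\theta a)^{-1/2}\cdot\theta^2/2=2\theta .$$

On $G\cap\{\tau\ge\sigma\}$, the alarm removes at most one client from $\mathcal S_{\sigma-1}$ and leaves the other $Z_m$ unchanged. So $|\mathcal S_\sigma|\ge s$ and $Z_{(s)}(\sigma)\le Z_{(s+1)}(\sigma-1)\le4\theta^{-7}$.

Given $x$, the probability of an alarm is at most $\mathbb E_x[N]/B$. We use (11) when $|\bar x|\ge\Delta$, and note that $\Gamma/(B\bar x^2)\ge1$ otherwise. This gives
$$Q(\sigma<\infty)\le\theta\Delta+\frac{2\Gamma M}B+\sqrt{\frac M{2\pi}}\int_{\mathbb R}\min\Big\{1,\frac\Gamma{Bz^2}\Big\}dz\le4\sqrt{\frac{\Gamma M}B}.$$
Here the integral equals $4\sqrt{\Gamma/B}$, and we used $\Delta\le\sqrt{\Gamma M/B}\le1$. By Lemma 4,
$$P(G,\ \tau\ge\sigma)\le2\sqrt{a/\theta}\cdot4\theta^{-7}\cdot4\sqrt{\Gamma/(\theta aD)}=32\,\theta^{-8}\sqrt{\Gamma/D}\le\theta.\qquad∎$$

**Lemma 6.** *$P(\sigma=\infty)\le2\delta+\sqrt\theta$.*

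*Proof.* Fix $x$ with $\bar x=\Delta$, and let $x'=x-2\Delta\mathbf 1$. For $P$-almost every $x$, both instances have unique best arms. Consider their runs stopped at $\min\{\sigma,t\}$. By the chain rule, the Kullback–Leibler divergence between these runs is at most $2\Delta^2B\le2\theta$ for every $t$.

Under $x'$, the server declares arm 1 before any alarm with probability at most $\delta$. By Pinsker's inequality, letting $t\to\infty$, it does so under $x$ with probability at most $\delta+\sqrt\theta$. Under $x$ it declares arm 1 with probability at least $1-\delta$. The claim follows by averaging over $x$. ∎

*Proof of Theorem 3.* Count the clients that transmit while their own number of pulls of arm 1 lies in $(D^j,D^{j+1}]$. Let $V_j$ be this count, truncated at $M-1$.

On $\{\sigma<\infty\}\setminus G$, at least $M-(2s-1)\ge M-1-2\theta M$ clients transmit while late before $\sigma$. The expected number of clients that pull arm 1 more than $aD$ times up to $\sigma$ is at most $B/(aD)=\theta M$. By Lemmas 5 and 6, and since $M\le2(M-1)$,
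$$\mathbb E_P[V_j]\ge(M-1)(1-2\delta-\sqrt\theta-3\theta)-3\theta M\ge(M-1)(1-2\delta-10\sqrt\theta).$$
The intervals $(D^j,D^{j+1}]$ are disjoint, so $U\ge\sum_{j<J}V_j$. Since $V_j\le M-1$ and $P(\mathcal X^c)\le\theta$,
$$\mathbb E_P[U\mathbf 1_{x\in\mathcal X}]\ge(1-2\delta-11\sqrt\theta)(M-1)J .$$
Hence some $x\in\mathcal X$ with $\bar x=\Delta$ satisfies the claimed bound, with $c_\zeta=1025\,\theta^{-18}$. ∎

## E Proof of Theorem 4

We use the instances and the laws $P_z$ of Section D, now with $\theta=\zeta/7$. Choose $b$ so that $P_z(\mathcal X^c)\le\theta$ for $|z|\le1$. For $1\le j\le J=\lceil1/\theta\rceil$, let
$$z_j=\frac\theta M\Big(\frac{\theta}{2M\sqrt\gamma}\Big)^{j-1},\qquad I_j=\Big(\frac{\theta L}{2M^2z_j^2},\ \frac{2\gamma L}{\theta z_j^2}\Big].$$
The intervals $I_j$ are disjoint. Put $\Delta=z_J$, and fix two clients $m\ne m'$.

We first show that, for small $\delta$,
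$$P_{z_j}(N_{1,m'}\notin I_j)\le4\theta.\tag{12}$$
Take $x\in\mathcal X$ with $\bar x=z_j$. Efficiency gives $\mathbb E_x[N]\le2\gamma L/z_j^2$, so $N_{1,m'}$ lies above $I_j$ with probability at most $\theta$.

Let $q$ be the probability that the server declares arm 1 while $N_{1,m'}$ is still at most $\inf I_j$. Lowering $x_{m'}$ by $2Mz_j$ makes this declaration wrong. The divergence between the two runs, stopped before $N_{1,m'}$ exceeds $\inf I_j$, is at most $\theta L$. The data processing inequality gives $qL-\ln2\le\theta L$. So $N_{1,m'}$ lies below $I_j$ with probability at most $\theta+(\ln2)/L+\delta$, which is at most $2\theta$ for small $\delta$. Adding $P_{z_j}(\mathcal X^c)$ proves (12).

Now consider the *muted* run, in which all transmissions of client $m$ are discarded. Let $N'\le\infty$ be the number of pulls of arm 1 by client $m'$ in this run. If client $m$ never transmits in the true run, then $N'=N_{1,m'}$.

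The law of $N'$ depends on $x$ only through $(x_i)_{i\ne m}$. The divergence between the laws of this vector under $P_z$ and $P_0$ is $z^2M(M-1)/2$. For $z=z_j$, their total variation distance is therefore at most $\theta$. Together with (12), this gives
$$P_{z_j}(\text{client }m\text{ never transmits})\le5\theta+P_0(N'\in I_j).$$
Because the $I_j$ are disjoint, the average of the right side over $j$ is at most $6\theta$. Summing over $m$ and discarding $\mathcal X^c$, we get
$$\frac1J\sum_{j=1}^J\mathbb E_{P_{z_j}}[U\mathbf 1_{x\in\mathcal X}]\ge(1-7\theta)M .$$
So some instance in $\mathcal P_\Delta$ has $\mathbb E[U]\ge(1-\zeta)M$. ∎

## F Proof of Corollary 2

(a) Such an algorithm would be $(4K+c)L$-efficient on every $\mathcal P_\Delta$. Apply Theorem 4 with $\zeta/2$, together with Proposition 1. For small $\delta$, they give an instance with $\mathbb E[C^{\rm total}]\ge(1-\zeta/2)(T^*L+CM)$, a contradiction.

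(b) The assumption $L\le\Delta^{-o(1)}$ means that $\ln(1/\Delta^2)/\ln L\to\infty$. The lower bound therefore follows from Theorem 3 with $\Gamma=2\gamma KL$ and arbitrarily small fixed $\zeta$.

For the upper bound, run the packed variant with
$$\varepsilon=\frac1{\ln L},\qquad\eta=\frac1L,\qquad\rho=\Big\lfloor\frac{L}{(\ln L)^4\,\ln\ln(1/\Delta)}\Big\rfloor .$$
Then $\ln\rho=(1-o(1))\ln L$. Uniformly on $\mathcal P_\Delta$, we have $\Lambda=O(\ln L+\ln\ln(1/\Delta))$, and hence $\rho\Lambda/\varepsilon^2=o(L)$. By (2), $\mathbb E[N]\le T^*L+o(\bar HL)$, which is eventually at most $\gamma\bar HL$. By (4), $\mathbb E[U]\le(1+o(1))(M-1)\ln(1/\Delta^2)/\ln L$. ∎
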